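\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,theorem}
\theorembodyfont{\upshape}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\QED}{\hfill$\blacksquare$\par\medskip}

\title{Exact Data Rate and Packet Loss Limitations for Slowly Varying
Uncertain Systems under Quantization of the Current Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean square stabilization of an uncertain, noise-free autoregressive
plant of arbitrary order over a finite rate channel with independent,
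acknowledged packet losses. The encoder may quantize only the current output,
while the controller is unrestricted. For constant parameters in any compact
set of plants without zero eigenvalues, we give a necessary and sufficient
condition on the data rate and the loss probability. The same condition
suffices if the parameters drift slowly enough. It is explicit in the
eigenvalues and in the periodic zero patterns of the free response. If the
parameters lie in a box and all eigenvalues are unstable, one of the known
lower bounds in terms of their product turns out to be sufficient for such slow
variations. This bound is exact for boxes whose lower-lag coefficients can all
vanish, and can be far from necessary otherwise.
\end{abstract}

\section{Introduction}
When a feedback loop is closed over a digital network, the instability of the
plant determines how much communication is needed. For a known linear plant and
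a reliable channel, the critical data rate is the logarithm of the product of
the unstable eigenvalues \cite{NE,TM}.

With packet losses, the mean square limitations are more delicate. You and Xie
\cite{YX} obtained joint bounds on the rate and the loss probability in terms of
the same product. For encoders with memory, Minero et al.\ \cite{MFDN} gave a
necessary condition and a sufficient condition, which differ for general vector
plants. Sukhavasi and Hassibi \cite{SH} gave sufficient conditions based on
set-membership filters and tree codes. For unquantized outputs, Park and Sahai
\cite{PS} found the critical loss probability of the Kalman filter. It depends
on whether quotients of eigenvalues are roots of unity.

Uncertain plants were treated by Okano and Ishii \cite{OI}, who considered
autoregressive models with interval coefficients. Their encoder is simple: it
rescales the current output and quantizes it. They derived a necessary condition
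involving only the last coefficient, that is, the product of the eigenvalues,
and a sufficient condition that matches it for scalar plants. Nonuniform
quantizers and uncertain inputs were added in \cite{OI2,OI3}. In this approach
the decoder, too, is restricted, since it predicts the output from each past
quantization cell separately. Remark~1 of \cite{OI} notes that a joint treatment
may do better but is hard to analyze.

We ask which limitations are due to such an encoder itself. It keeps no past
outputs, so it can neither reconstruct the state, nor identify the plant, nor
resend a lost sample. What are the exact limits on the rate and the loss
probability if the receiving side is arbitrary?

We answer this question for plants of every order whose parameters are constant
or drift sufficiently slowly in a compact set, with nonzero last coefficient.
The answer has three features. First, it is exact. To our knowledge, the rate
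and loss region for this encoder class was not available even for a known plant
of second order. Second, the size of the uncertainty set costs nothing beyond its
worst member. That member, however, need not be a vertex of the parameter box.
Third, for boxes in which all eigenvalues are unstable, the lower bound
$R_{\rm nec}^{(0)}$ of \cite{OI} becomes a \emph{sufficient} rate. It is also
necessary if all coefficients but the last can vanish. Arbitrarily fast
variations, which \cite{OI} allows, are covered only for sufficiently small boxes.

Section~\ref{formulation} describes the system. The necessary condition is
proved in Section~\ref{necessary}, and its sufficiency in
Section~\ref{sufficient}. Section~\ref{product} relates it to the product of the
eigenvalues, and Section~\ref{conclusion} concludes the paper.

\section{Problem Formulation}\label{formulation}
The plant is
\begin{equation}
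 y_{k+1}=a_1(k)y_k+\cdots+a_n(k)y_{k-n+1}+u_k .
\end{equation}
With $x_k:=[y_{k-n+1}\ \cdots\ y_k]^T$ and $a(k):=(a_1(k),\dots,a_n(k))$, it reads
\[
 x_{k+1}=A(a(k))x_k+Bu_k,\qquad y_k=Cx_k,
\]
where $A(a)$ is the companion matrix with last row $[a_n\ \cdots\ a_1]$ and
$C=B^T=[0\ \cdots\ 0\ 1]$. Norms are Euclidean, so that
$\|A(a)-A(a')\|=\|a-a'\|$. As in \cite{OI2}, the whole initial state is unknown.
It satisfies $\|x_0\|\le Y_0$ with a known $Y_0>0$.

The uncertainty is described by a nonempty compact set $\calA\subset\R^n$ with
\begin{equation}
 a_n\ne0\quad\text{for all }a\in\calA. \label{inv}
\end{equation}
The main example is the box $\calA_1\times\cdots\times\calA_n$ with
$\calA_i=[a_i^*-\epsilon_i,a_i^*+\epsilon_i]$. The widths need not be small, and
stable eigenvalues are allowed.

At time $k$ the encoder sends $s_k\in\{0,\dots,N-1\}$, where $N\ge2$ is an
integer. The data rate is $R=\log_2N$. The packet arrives if $\gamma_k=1$ and is
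lost if $\gamma_k=0$. The $\gamma_k$ are i.i.d.\ with loss probability
$p\in[0,1)$. The channel output $o_k$ equals $s_k$ in the first case and an
erasure symbol in the second. Acknowledgements make
$o_0^{k-1}:=(o_0,\dots,o_{k-1})$ available on both sides at time $k$.

\begin{definition}
A \emph{scheme} consists of deterministic maps
\begin{equation}
 s_k=q_k(y_k;o_0^{k-1}),\qquad u_k=\phi_k(o_0^k), \label{scheme}
\end{equation}
with $q_k$ Borel in $y_k$. It is a \emph{threshold scheme} if the cells of every
quantizer $q_k(\,\cdot\,;o_0^{k-1})$ are intervals.
\end{definition}

The scaled quantizers of \cite[Section 2]{OI} and \cite{OI2} have this form.

\begin{definition}
A deterministic sequence $a(\cdot)$ is \emph{$\nu$-slow} if
$\mathrm{dist}(a(k),\calA)\le\nu$ and $\|a(k+1)-a(k)\|\le\nu$ for all $k$.
The system is \emph{mean square stable} (MSS) for a class of parameter sequences
if $\E[|y_k|^2]\to0$ for each sequence in the class and each $\|x_0\|\le Y_0$.
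\end{definition}

The $0$-slow sequences are the unknown constants in $\calA$. For $\nu>0$ the
parameters may wander through an entire box. The problem is to find all pairs
$(N,p)$ for which one scheme makes the system MSS for these classes.

\section{Necessary Condition}\label{necessary}
Fix $a\in\calA$ and write $A=A(a)$. The \emph{period} $d=d(a)$ is the least
positive integer such that $(\lambda/\lambda')^d=1$ whenever $\lambda,\lambda'$
are eigenvalues of $A$ and $\lambda/\lambda'$ is a root of unity. For
$S\subset\Z_d:=\{0,\dots,d-1\}$, let
\[
 W_S:=\{x\in\R^n:\ CA^kx=0\text{ for all }k\ge0\text{ with }k\bmod d\notin S\}.
\]
These are the states whose free response shows only at the phases in $S$. The
subspace $W_S$ is invariant under $A^d$. For $1\le j\le\dim W_S$, define
$\Lambda_j(S)>0$ by letting $\Lambda_j(S)^d$ be the product of the $j$ largest
moduli of the eigenvalues of $A^d|_{W_S}$, counted with multiplicity. Finally, let
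\begin{gather}
 \beta_j:=\E[N^{-2\gamma_k/j}]=p+(1-p)N^{-2/j},\notag\\
 \kappa(a):=\max\bigl\{\Lambda_j(S)^{2/j}\beta_j^{|S|/d}:\
 S\subset\Z_d,\ 1\le j\le\dim W_S\bigr\}. \label{kappa}
\end{gather}

\begin{theorem}\label{th:nec}
If a scheme makes the system MSS for the constant parameter $a\in\calA$, then
$\kappa(a)<1$.
\end{theorem}

Order the eigenvalues of $A$ by decreasing modulus. The terms with $S=\Z_d$ give
\begin{equation}
 |\lambda_1\cdots\lambda_j|^{2/j}\beta_j<1,\qquad j=1,\dots,n. \label{full}
\end{equation}
These are volume conditions of the type found in \cite{MFDN}, and the proof below
shows that they bind every causal encoder. If $d=1$, there are no others. The
terms with $S\ne\Z_d$ come from the structure (\ref{scheme}). As $N\to\infty$,
the terms with $j=1$ dominate and the condition becomes
$\Lambda_1(S)^2p^{|S|/d}<1$. Thus (\ref{kappa}) is a finite rate counterpart of the
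eigenvalue cycle condition of \cite{PS}.

\medskip
{\it Proof of Theorem \ref{th:nec}:}
Fix $S$ and $j$, and write $W=W_S$ and $\Lambda=\Lambda_j(S)$. Volumes refer to
Lebesgue measure on $W$. For each admissible $x_0$ we have $\E\|x_k\|^2\to0$. By
Egorov's theorem, the convergence is uniform on a set
$\Omega\subset\{x\in W:\|x\|\le Y_0\}$ of positive volume.

Let $T$ be a multiple of $d$, fix $\gamma_0,\dots,\gamma_{T-1}$, and let $x_0$
range over $\Omega$. We have $x_k=A^kx_0+b_k$, where $b_k$ is a function of
$o_0^{k-1}$. If $k\bmod d\notin S$, then $y_k=Cb_k$, so $o_k$ is determined by
$o_0^{k-1}$. The same is true if $\gamma_k=0$. Hence $b_T$ takes at most $N^Z$
values, where
\[
 Z:=\sum_{k<T,\ k\bmod d\in S}\gamma_k .
\]

By Weyl's inequality, the product of the $j$ largest singular values of $A^T|_W$
is at least $\Lambda^T$. In the coordinates of the right singular vectors we see
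that, for any $b$ and $t>0$, the set $\{x\in\Omega:\|A^Tx+b\|\le t\}$ lies in a
box of volume at most $(2t)^j\Lambda^{-T}(2Y_0)^{\dim W-j}$. Consequently there is
$c>0$, independent of $T$ and of the losses, such that
$\|x_T\|>c(\Lambda^TN^{-Z})^{1/j}$ on at least half of $\Omega$. Averaging over
$\Omega$ and over the losses gives
\[
 \sup_{x_0\in\Omega}\E\|x_T\|^2
 \ge\frac{c^2}{2}\Lambda^{2T/j}\,\E[N^{-2Z/j}]
 =\frac{c^2}{2}\bigl(\Lambda^{2/j}\beta_j^{|S|/d}\bigr)^T .
\]
The left-hand side tends to zero, which proves the claim.
\QED

\section{Sufficient Condition}\label{sufficient}
We now show that there is no other obstruction, even though one scheme has to
serve all of $\calA$.

\begin{theorem}\label{th:suf}
Let $\calA$ be compact and satisfy (\ref{inv}). Suppose that $\kappa(a)<1$ for
every $a\in\calA$. Then there are a threshold scheme and constants $\nu>0$,
$c<\infty$, and $\varrho<1$ such that
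\[
 \E[|y_k|^2]\le c\,\varrho^kY_0^2
\]
for all $k$, all $\|x_0\|\le Y_0$, and all $\nu$-slow sequences. If $N=2$, the
encoder can be taken to report only whether $y_k\ge0$, and it then needs no
acknowledgements.
\end{theorem}

\begin{corollary}\label{cor:iff}
(a) Some scheme makes the system MSS for all constant parameters in $\calA$ if
and only if $\kappa<1$ on $\calA$. This is also equivalent to the existence of
such a scheme for all $\nu$-slow sequences, for some $\nu>0$.

(b) Let $a_n^*\ne0$. Some scheme makes the system MSS for arbitrarily varying
parameters in a sufficiently small box around $a^*$, with all $\epsilon_i>0$, if
and only if $\kappa(a^*)<1$.
\end{corollary}

Part (a) combines the two theorems. For (b), apply them to $\calA=\{a^*\}$ and
note that every sequence in a box of diameter at most $\nu$ is $\nu$-slow.

\begin{remark}
If $d(a)=1$ throughout $\calA$, the condition is (\ref{full}), and no encoder with
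memory has a larger region. This is the case if all plants have real eigenvalues
of distinct moduli.
\end{remark}

\begin{remark}
The scheme works in blocks. It keeps a working model and an ellipsoid that
should contain the state. Most packets are used to cut the ellipsoid, and a few
are used to test the model. Several ingredients have antecedents: using the input
to probe a fixed quantizer \cite{Del}, thresholds at quantiles \cite{Hor},
occasional magnitude tests \cite{KPRS}, and switching through a finite list of
models \cite{FB}. Our measure of the size of an ellipsoid resembles the height
functions of \cite{EMM}. Two points need new arguments. A cut in a prescribed
direction must reduce volumes of several dimensions at once
(Lemma~\ref{lem:cut}). Also, a vanishing fraction of the packets must bound the
state in mean square under \emph{every} model (Lemmas~\ref{lem:test} and
\ref{lem:state}).
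\end{remark}

\subsection{Two preliminary lemmas}
Assume from now on that $\kappa<1$ on $\calA$. Let $a\in\calA$, $A=A(a)$, and let
$V\subset\R^n$ be a subspace of dimension $j\ge1$. Denote by $J_m(a,V)$ the factor
by which $A^m$ multiplies $j$-dimensional volume on $V$. Given $\eta\ge0$, call
a time $k$ \emph{visible} for $(a,V)$ if $\|C|_{A^kV}\|>\eta$. Let $v_m(a,V)$ be
the number of visible times in $\{0,\dots,m-1\}$.

\begin{lemma}\label{lem:unif}
There are $\eta>0$, $c_0<\infty$, and $\theta<1$ such that, for all $a\in\calA$,
all $V$, and all $m$,
\[
 f_m(a,V):=J_m(a,V)^{2/j}\beta_j^{v_m(a,V)}\le c_0\theta^m .
\]
\end{lemma}

{\it Proof:}
We use the Skolem--Mahler--Lech theorem \cite[Chapter 2]{EPSW}: if the
characteristic roots of a linear recurrence sequence are nonzero and no quotient
of two distinct roots is a root of unity, then the sequence vanishes identically
or has finitely many zeros. By the choice of $d$, this applies to
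$t\mapsto CA^{i+dt}x$ for every $i\in\Z_d$ and every $x$.

Fix $(a,V)$. Let $S$ be the set of $i$ for which this sequence is not identically
zero for some $x\in V$. Then $V\subset W_S$, and for $\eta=0$ all but finitely many
$k$ with $k\bmod d\in S$ are visible. Gelfand's formula for the $j$th exterior power
of $A^d|_{W_S}$ gives $\limsup_tJ_{dt}(a,V)^{1/(dt)}\le\Lambda_j(S)$. Since
$\kappa(a)<1$, we get $f_m(a,V)<1/2$ for some $m\ge1$, first with $\eta=0$ and then
with some $\eta>0$. This persists near $(a,V)$, because $J_m$ is continuous,
visibility is an open condition, and $\beta_j\le1$.

The space of all pairs $(a,V)$ is compact. Take a finite subcover, its smallest
$\eta$, and its largest length $\bar m$. Lowering $\eta$ does not increase $f_m$.
Moreover,
\[
 f_{m+m'}(a,V)=f_m(a,V)f_{m'}(a,A^mV).
\]
Hence any $f_m(a,V)$ splits into at least $m/\bar m-1$ factors below $1/2$ and one
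uniformly bounded factor of length less than $\bar m$.
\QED

The next lemma schedules the tests. Its weighting argument is of the kind used for
learning with one-sided feedback \cite{HLL,CM}. A \emph{pattern} is a vector
$\pi\in\{-1,0,1\}^{m-1}$. A \emph{test rule} decides at each $k=1,\dots,m-1$, from
$\gamma_1,\dots,\gamma_{k-1}$, whether to make a test and with which sign
$\chi_k\in\{-1,1\}$. A pattern is \emph{caught} if $\pi_k=\chi_k$ at some test with
$\gamma_k=1$.

\begin{lemma}\label{lem:test}
Given at most $P$ patterns, put $D:=1+3\sqrt m\,(\ln P+2)$. There is a test rule
such that, for every loss sequence, at most $D$ tests are received, and every
given pattern that is not caught satisfies $\sum_k\gamma_k|\pi_k|\le D$.
\end{lemma}

{\it Proof:}
Let $\alpha=m^{-1/2}$ and give each pattern weight one. At time $k$, if the
patterns with $\pi_k=\chi$ carry more than $\alpha$ times the total weight for some
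sign $\chi$, make a test with such a sign. After a loss, change nothing. After a
received test, set the weights of the caught patterns to zero. After any other
received packet, multiply the weights of the patterns with $\pi_k\ne0$ by $1+\alpha$.

The last two operations multiply the total weight by at most $1-\alpha$ and
$1+2\alpha^2$, respectively. After $t$ received tests, the total is thus at most
$Pe^{2-\alpha t}$. A further test requires a nonzero weight, and nonzero weights
are at least one. So at most $1+(\ln P+2)/\alpha$ tests are received. If an
uncaught pattern is nonzero at $z$ received times without a test, then
$(1+\alpha)^z\le Pe^2$, whence $z\le2(\ln P+2)/\alpha$. The two bounds add up to $D$.
\QED

\subsection{The control law within a block}
Put $P:=(22m^2)^{2n}$ and let $D$ be as in Lemma~\ref{lem:test}. Since $D=o(m)$, we
can fix a block length $m>n$ such that
\begin{equation}
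 \max\{P,36n^7\}\,N^{2D+2}c_0\theta^m\le1/64. \label{m}
\end{equation}
Choose $\Gamma\ge1$ with $\|A(a)^k\|\le\Gamma$ for $|k|\le m$ and $a\in\calA$, and set
\[
 \eta':=\eta/\Gamma,\qquad K:=24n\Gamma,\qquad M:=16n\Gamma .
\]
If $k<m$ is visible for $(a,V)$, then
\begin{equation}
 \|CA(a)^k|_V\|>\eta'. \label{vis}
\end{equation}
Next, choose $G\ge16$ so large that $g:=2M^{2n}/G$ satisfies
\begin{equation}
 mn^2N^m\Gamma g/\eta'\le1,\qquad \Gamma^{2n}N^mg\le1, \label{G}
\end{equation}
and put $\delta:=G^{-n}$.

Ellipsoids are centered at the origin and may be degenerate. For an ellipsoid
$\calE$ with semi-axes $\sigma_1\ge\dots\ge\sigma_n\ge\sigma_{n+1}:=0$, define
\[
 t_i:=G^{i-1}\sigma_i,\qquad \Phi(\calE):=\max_{1\le j\le n}(t_1\cdots t_j)^{1/j}.
\]
Within a block we count time from its start, $k=0,\dots,m$. At the start, both sides
hold a model $\hat a\in\calA$, a center $\hat x$, an ellipsoid $\calE$, and a scale
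$r>0$ such that
\begin{equation}
 \Phi(\calE)\le r,\qquad\|\hat x\|\le Kr. \label{data}
\end{equation}
In particular $\sigma_1\le r$. We do not assume that $x_0\in\hat x+\calE$, since the
model may be wrong. In the rest of this section $A:=A(\hat a)$. Let $z_0:=\hat x$
and $z_{k+1}:=Az_k+Bu_k$.

The packet at time $0$ is ignored. For $1\le k<m$, we shall choose thresholds
$\tau_{k,1}\le\dots\le\tau_{k,N-1}$ in $[-2\Gamma r,2\Gamma r]$ from the channel
outputs before time $k$. The encoder reports the cell
$I_k=[\tau_{k,i},\tau_{k,i+1})$ containing $y_k-Cz_k$, where $\tau_{k,0}=-\infty$ and
$\tau_{k,N}=\infty$. Since $CB=1$, the controller can choose its inputs so that
\begin{equation}
 Cz_k=-\tau_{k,1}\quad(1\le k<m),\qquad Cz_m=0. \label{u}
\end{equation}
The first threshold for $y_k$ itself is then always zero. This gives the assertion
on $N=2$. The thresholds are of two kinds.

\medskip
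{\bf (i) Tests.} To $a\in\calA$ and a unit vector $x$, assign the pattern $\pi(a,x)$
whose $k$th entry is the sign of $CA(a)^kx$ if $|CA(a)^kx|>\eta'$, and zero
otherwise. It is determined by the signs of the $2(m-1)$ polynomials
$CA(a)^kx\pm\eta'$, which have degree at most $m$ in the $2n$ variables $(a,x)$. By
Warren's theorem \cite[Corollary 2.1]{GJ}, $s$ real polynomials of degree at most
$m$ in $v\le s$ variables have at most $(8ems/v)^v$ sign vectors in $\{-1,0,1\}^s$.
Hence there are at most $P$ patterns. We apply the rule of Lemma~\ref{lem:test} to them.

At a test, all thresholds equal $2\chi_k\Gamma r$. The test \emph{fails} if
$0\notin I_k$, which implies $|y_k-Cz_k|\ge2\Gamma r$. If it does not fail, then
(\ref{u}) gives
\begin{equation}
 \chi_ky_k\le0. \label{pass}
\end{equation}

{\bf (ii) Cuts.} Every time $1\le k<m$ without a test is a cut. Let $V_j$ be the span
of the first $j$ principal axes of $\calE$, and $\pr_j$ the orthogonal projection onto
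$V_j$. Call $j$ \emph{active} if $t_1\cdots t_j\ge(r/M)^j$. For active $j$, (\ref{data})
gives $t_j\ge rM^{-j}$ and $t_{j+1}\le rM^j$. Therefore $\sigma_j>0$ and
\begin{equation}
 h_j:=\sigma_{j+1}+\delta r\le2M^nG^{-j}r\le g\sigma_j. \label{gap}
\end{equation}
Let $\mu_j$ be the uniform probability measure on $\calE\cap V_j$. Say that a time $i$
\emph{counts} for $j$ if it is a received cut that is visible for $(\hat a,V_j)$. Let
$Z_{j,k}$ be the number of such times $i<k$, and let
\[
 L_{j,k}:=\{v\in\calE\cap V_j:\ \mathrm{dist}(CA^iv,I_i)\le\Gamma h_j
 \text{ for all $i<k$ that count for $j$}\}.
\]
At a cut $k$, form the measure
\begin{equation}
 \sum_j N^{Z_{j,k}}\,\mu_j|_{L_{j,k}}, \label{mix}
\end{equation}
where the sum is over the active $j$ for which $k$ is visible for $(\hat a,V_j)$.
Its image under $v\mapsto CA^kv$ is supported in $[-\Gamma r,\Gamma r]$, and it has no
atoms by (\ref{vis}). Choose thresholds in this interval that split the image into
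$N$ cells of equal mass. If the measure is zero, take all thresholds to be zero.

\medskip
At the end of the block, both sides can compute the compact convex set
\[
 L:=\{v\in\calE:\ \mathrm{dist}(CA^kv,I_k)\le\delta r\text{ for all received cuts }k\}
\]
and the numbers
\begin{align*}
 \xi_0&:=\sup\{\|A(a)^mx\|:\ a\in\calA,\ \|x\|=1,\ \pi(a,x)\text{ is not caught}\},\\
 \xi_1&:=6n^3\max_{j\text{ active}}\bigl(J_m(\hat a,V_j)N^{-Z_{j,m}}\bigr)^{1/j}.
\end{align*}
Empty suprema are zero. An \emph{alarm} is raised if $L$ is empty or a received test
has failed.

\subsection{Analysis of one block}
\begin{lemma}\label{lem:mom}
Conditionally on the history before the block, $\E[\xi_0^2]\le1/64$ and
$\E[\xi_1^2]\le1/64$.
\end{lemma}

{\it Proof:}
Let $|\pi|$ be the number of nonzero entries of a pattern. By Lemma~\ref{lem:test}
and Markov's inequality, $\pi$ remains uncaught with probability at most
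\[
 N^{2D}\,\E\bigl[N^{-2\sum_k\gamma_k|\pi_k|}\bigr]=N^{2D}\beta_1^{|\pi|}.
\]
If $\pi=\pi(a,x)$, then $|\pi|\ge v_m(a,\R x)-1$ by (\ref{vis}). As
$\beta_1\ge N^{-2}$, Lemma~\ref{lem:unif} gives
$\|A(a)^mx\|^2\beta_1^{|\pi|}\le N^2c_0\theta^m$. Taking the supremum within each
pattern and summing over the patterns yields $\E[\xi_0^2]\le PN^{2D+2}c_0\theta^m$.

The visible times for $(\hat a,V_j)$ are fixed at the start of the block. All the
received ones count for $j$, except time $0$ and at most $D$ tests. Hence
$\E[N^{-2Z_{j,m}/j}]\le N^{2D+2}\beta_j^{v_m(\hat a,V_j)}$. Summing over $j$ and using
Lemma~\ref{lem:unif} gives $\E[\xi_1^2]\le36n^7N^{2D+2}c_0\theta^m$. Both claims now
follow from (\ref{m}).
\QED

\begin{lemma}\label{lem:cut}
If $L\ne\emptyset$, there are $\bar x\in A^mL$ and an ellipsoid $\calE^+$ such that
$\bar x+\calE^+$ contains every point within distance $\delta r$ of $A^mL$, and
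\[
 \Phi(\calE^+)\le(1/8+\xi_1)r .
\]
\end{lemma}

{\it Proof:}
First, we bound the volumes of the projections of $L$. Let
\[
 \Psi_k:=\sum_{j\text{ active}}N^{Z_{j,k}}\mu_j(L_{j,k}),\qquad\text{so that }\Psi_1\le n.
\]
A coordinate of a uniform point in the unit ball of $\R^j$ has density at most $j/2$.
Hence, if $k$ counts for $j$, the image of $\mu_j$ under $CA^k$ has density at most
$n/(2\eta'\sigma_j)$ by (\ref{vis}). The points within distance $\Gamma h_j$ of $I_k$ but
outside $I_k$ form a set of length at most $2\Gamma h_j$. With (\ref{gap}), this gives
\[
 \mu_j(L_{j,k+1})\le\mu_j\bigl(\{v\in L_{j,k}:CA^kv\in I_k\}\bigr)+n\Gamma g/\eta'.
\]
Multiply by $N^{Z_{j,k}+1}\le N^m$ and sum over the $j$ for which $k$ counts. The
cell $I_k$ carries exactly $1/N$ of the mass of (\ref{mix}), and the other terms of
$\Psi_k$ do not change. Thus $\Psi_{k+1}\le\Psi_k+n^2N^m\Gamma g/\eta'$, and
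$\Psi_m\le n+1$ by (\ref{G}). For $v\in\calE$ we have
$|CA^k(v-\pr_jv)|\le\Gamma\sigma_{j+1}$, so $\pr_jL\subset L_{j,m}$. For every
active $j$, it follows that
\begin{equation}
 \mathrm{vol}_j(\pr_jL)\le(n+1)N^{-Z_{j,m}}\,2^j\sigma_1\cdots\sigma_j. \label{vol}
\end{equation}

Next, we apply $A^m$. Let $j$ be active and $v_1,\dots,v_j\in L-L$. The convex set
$\pr_jL$ contains segments with edge vectors $\pr_jv_i$. It also contains their
Minkowski average, a parallelepiped with edges $\pr_jv_i/j$. Hence
\[
 \|\pr_jv_1\wedge\dots\wedge\pr_jv_j\|\le j^j\,\mathrm{vol}_j(\pr_jL).
\]
In the principal axes, $v_i=\mathrm{diag}(\sigma_1,\dots,\sigma_n)v_i'$ with
$\|v_i'\|\le2$. The $j$th exterior power of this diagonal matrix multiplies every
coordinate, except the one indexed by $\{1,\dots,j\}$, by at most
$\sigma_1\cdots\sigma_{j-1}\sigma_{j+1}$. By (\ref{gap}),
\[
 \|v_1\wedge\dots\wedge v_j-\pr_jv_1\wedge\dots\wedge\pr_jv_j\|
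 \le2^jg\,\sigma_1\cdots\sigma_j .
\]
Write $J=J_m(\hat a,V_j)\ge\Gamma^{-j}$. The exterior power of $A^m$ multiplies the
norm of the projected product by $J$, and that of the remainder by at most $\Gamma^j$.
Since $\Gamma^jg\le JN^{-m}$ by (\ref{G}), we obtain from (\ref{vol})
\begin{equation}
 \|A^mv_1\wedge\dots\wedge A^mv_j\|
 \le(n+2)(2j)^jJN^{-Z_{j,m}}\sigma_1\cdots\sigma_j. \label{wedge}
\end{equation}

Finally, we construct $\calE^+$. John's theorem \cite{John}, applied in the affine hull
of $A^mL$, provides $\bar x$ and an ellipsoid $\bar\calE$ with
\[
 \bar x+\bar\calE/n\subset A^mL\subset\bar x+\bar\calE .
\]
Denote its semi-axes by $\bar\sigma_i$, and put $\bar t_i=G^{i-1}\bar\sigma_i$. Note that
$(2/n)\bar\calE\subset A^m(L-L)\subset2A^m\calE$. For active $j$, apply (\ref{wedge}) with
the first $j$ semi-axis vectors of $(2/n)\bar\calE$ as the $A^mv_i$. This gives
\[
 (\bar t_1\cdots\bar t_j)^{1/j}\le3n^3(JN^{-Z_{j,m}})^{1/j}r\le\xi_1r/2 .
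\]
For inactive $j$, the inclusion gives $\bar\sigma_i\le n\Gamma\sigma_i$ for all $i$, and so
$(\bar t_1\cdots\bar t_j)^{1/j}\le n\Gamma r/M=r/16$.

Let $\calE^+$ have the axes of $\bar\calE$ and the semi-axes
$2\max\{\bar\sigma_i,\delta r\}$. It contains the sum of $\bar\calE$ and the ball of
radius $\delta r$. The maximum equals $\bar\sigma_i$ on an initial segment of indices,
and for the other indices $G^{i-1}\delta r\le r/16$. Therefore
$\Phi(\calE^+)\le2\max\{\Phi(\bar\calE),r/16\}\le(1/8+\xi_1)r$.
\QED

So far the true plant has played no role. To bring it in, note that each entry of
$z_k$ is an entry of $\hat x$ or one of the numbers in (\ref{u}). Hence
\begin{equation}
 \|z_m\|\le2n\Gamma r, \label{zm}
\end{equation}
and $|u_k|/r$ is bounded by a constant depending only on $n$ and $\Gamma$. Suppose that
$a\in\calA$ and $\|a(k)-a\|\le\omega'\le1$ during the block. Then
$x_k=A(a)^kx_0+b_k+w_k$ for $0\le k\le m$, where
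\[
 b_k=\sum_{i<k}A(a)^{k-1-i}Bu_i,\qquad
 w_k=\sum_{i<k}A(a)^{k-1-i}\bigl(A(a(i))-A(a)\bigr)x_i .
\]
Consequently there is $H\ge1$, depending only on $\calA$, $m$, and $\Gamma$, such that
\begin{equation}
 \|x_k\|\le H(\|x_0\|+r),\quad\|b_k\|\le Hr,\quad
 \|w_k\|\le H\omega'(\|x_0\|+r). \label{H}
\end{equation}
Put $\omega:=\delta/(H(K+2))$ and $K_1:=H(2H/\eta'+2)$.

\begin{lemma}\label{lem:state}
(a) If $x_0\in\hat x+\calE$ and $\|a(k)-\hat a\|\le\omega$ during the block, then there
is no alarm and $x_m\in z_m+\bar x+\calE^+$.

(b) Let $a(\cdot)$ be $\nu$-slow with $Hm\nu\le\min\{\eta'/2,1/8\}$. If there is no
alarm, then, whatever $\hat a$ and $x_0$ are,
\[
 \|x_m\|\le(\xi_0+1/8)\|x_0\|+K_1r .
\]
\end{lemma}

{\it Proof:}
(a) Let $v=x_0-\hat x\in\calE$ and use (\ref{H}) with $a=\hat a$. Since
$\|x_0\|\le(K+1)r$, we get $x_k=z_k+A^kv+w_k$ with $\|w_k\|\le\delta r$. Thus $v\in L$.
Also $|y_k-Cz_k|\le(\Gamma+\delta)r<2\Gamma r$, so no test fails. The inclusion follows
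from Lemma~\ref{lem:cut}.

(b) Some $a\in\calA$ is within $m\nu$ of $a(k)$ throughout the block, and we use (\ref{H})
with this $a$. If $x_0=0$ or $\pi(a,x_0/\|x_0\|)$ is not caught, then
\[
 \|x_m\|\le\xi_0\|x_0\|+Hr+(\|x_0\|+r)/8,
\]
which implies the claim. If the pattern is caught at time $k$, then (\ref{pass}) gives
\[
 0\ge\chi_ky_k\ge\eta'\|x_0\|-Hr-\tfrac{\eta'}{2}(\|x_0\|+r).
\]
Hence $\|x_0\|\le(2H/\eta'+1)r$, and $\|x_m\|\le K_1r$ by (\ref{H}).
\QED

\subsection{Proof of Theorem \ref{th:suf}}
Fix a list of $F$ models in $\calA$ such that each point of $\calA$ is within $\omega/2$
of one of them. Put $Q:=H(1+8K_1G^n)$. Choose an integer $\ell$ with
$(4Q)^{2F/\ell}\le2$, and then $\nu>0$ with
\[
 Hm\nu\le\min\{\eta'/2,1/8\},\qquad\ell m\nu\le\omega/2 .
\]
Besides the data in (\ref{data}), the scheme keeps a number $U$. A \emph{reset with
radius $X$} lets $\calE$ be the ball of radius $X$ and sets
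\[
 \hat x=0,\qquad r=G^nX,\qquad U=(1+8K_1G^n)X .
\]
We start with the first model and a reset with radius $Y_0$. After a block with an
alarm, we pass to the next model in cyclic order and reset with radius $HU$. After a
block without an alarm, we keep the model and replace $(\hat x,\calE,r,U)$ by
\[
 \bigl(z_m+\bar x,\ \calE^+,\ (1/8+\xi_1)r,\ \zeta U\bigr),
 \qquad\zeta:=1/4+\xi_0+\xi_1 .
\]
All these quantities are functions of the channel outputs, so this is a threshold
scheme. A reset clearly gives (\ref{data}). The other update preserves (\ref{data}) by
Lemma~\ref{lem:cut}, and because $\|z_m+\bar x\|\le3n\Gamma r=Kr/8$ by (\ref{zm}).

Let $a(\cdot)$ be $\nu$-slow. We first claim that at the start of every block
\begin{equation}
 \|x_0\|+8K_1r\le U. \label{U}
\end{equation}
This holds after any reset whose radius bounds the state, in particular initially. If
it holds for one block, then $\|x_k\|\le HU$ for $0\le k\le m$ by (\ref{H}). So the
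radius of a reset at the end of this block does bound the state. If there is no alarm,
Lemma~\ref{lem:state}(b) gives
\[
 \|x_m\|+8K_1(1/8+\xi_1)r\le(\xi_0+1/8)\|x_0\|+(1/4+\xi_1)8K_1r\le\zeta U .
\]
This proves (\ref{U}).

Next, we count alarms. During any $\ell$ consecutive blocks, $a(k)$ stays within
$\ell m\nu$ of a point of $\calA$, hence within $\omega$ of one model on the list. If
$F$ alarms occur in these blocks, one of them installs that model, with the state in
$\hat x+\calE$. By Lemma~\ref{lem:state}(a) and induction, no later block among them has
an alarm. Thus any $\ell$ consecutive blocks contain at most $F$ alarms.

Let $U_l$ be the value of $U$ at the start of block $l$, and let $\zeta_l$ be the value of
$\zeta$ in that block, which is defined with or without an alarm. An alarm multiplies
$U$ by $Q\le4Q\zeta_l$. Therefore
\[
 U_l\le U_0\,(4Q)^{F(l/\ell+1)}\,\zeta_0\cdots\zeta_{l-1}.
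\]
By Lemma~\ref{lem:mom} and Minkowski's inequality, the conditional second moment of
$\zeta_l$ given the earlier blocks is at most $(1/4+1/8+1/8)^2=1/4$. The choice of $\ell$
now gives $\E[U_l^2]\le(4Q)^{2F}2^{-l}U_0^2$. Since $|y_k|\le HU_l$ throughout block $l$
and $U_0$ is proportional to $Y_0$, the theorem follows.
\QED

\section{Limitation by the Product of the Eigenvalues}\label{product}
We now compare (\ref{kappa}) with the bounds in \cite{YX,OI}. Let
$\Pi(a):=\prod_i\max\{1,|\lambda_i|\}$.

\begin{proposition}\label{prop}
Let $a_n\ne0$. If $\Pi(a)^2\beta_1<1$, then $\kappa(a)<1$. If
$a_1=\dots=a_{n-1}=0$, then $\kappa(a)\ge(a_n^2\beta_1)^{1/n}$.
\end{proposition}

{\it Proof:}
Let $W_S\ne\{0\}$. For an eigenvalue $\mu$ of $A^d$, let $X_\mu\subset\mathbb C^n$ be its
generalized eigenspace and $n_\mu=\dim X_\mu$. The complexification of $W_S$ is the
direct sum of its intersections with the $X_\mu$; denote their dimensions by $w_\mu$.
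Each $X_\mu$ is $A$-invariant, $(C,A)$ is observable, and $A$ is invertible. So for any
$n_\mu$ consecutive values of $k$, the functionals $CA^k$ form a basis of the dual of
$X_\mu$. At least $w_\mu$ of them are nonzero on $W_S$, and these have $k\bmod d\in S$.
Hence $w_\mu/n_\mu\le|S|/d$. In particular $S\ne\emptyset$, and
\[
 \Lambda_j(S)^d\le\prod_\mu\max\{1,|\mu|\}^{w_\mu}\le\Pi(a)^{|S|}.
\]
Jensen's inequality gives $\beta_j\le\beta_1^{1/j}$. Each term in (\ref{kappa}) is thus at
most $(\Pi(a)^2\beta_1)^{|S|/(jd)}$, which proves the first claim.

In the second case $A^n=a_nI$ and $d=n$. The subspace $W_{\{0\}}$ is spanned by $B$, and
its term in (\ref{kappa}) is $(a_n^2\beta_1)^{1/n}$.
\QED

If all eigenvalues are unstable, then $\Pi(a)=|a_n|$. Solving
$(|a_n^*|+\epsilon_n)^2\beta_1<1$ for $R$, we obtain the following from
Theorems~\ref{th:nec} and \ref{th:suf}.

\begin{corollary}
Let $\calA$ be a box in which every plant has only unstable eigenvalues, and put
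$\bar a:=|a_n^*|+\epsilon_n$. If
\begin{equation}
 p<\frac1{\bar a^2},\qquad
 R>R_{\rm nec}^{(0)}:=\log_2\frac{\bar a\sqrt{1-p}}{\sqrt{1-p\bar a^2}}, \label{R0}
\end{equation}
then a threshold scheme makes the system MSS for all $\nu$-slow sequences, for some
$\nu>0$. If $0\in\calA_i$ for all $i<n$, then (\ref{R0}) is necessary for every scheme,
already for constant parameters.
\end{corollary}

Theorem~1 of \cite{OI} contains (\ref{R0}) together with a second rate bound, a smaller
bound on $p$, and the requirement $\epsilon_n<1$. There is no conflict, because that
theorem concerns a restricted decoder and arbitrarily fast variations. Once the decoder
is free and the variations are slow, those further requirements disappear.

For second-order plants the condition can be written out. If $d\ge2$, then $A^d$ is a
multiple of the identity, and $CA^i$ and $CA^{i'}$ are independent unless
$i\equiv i'\pmod d$. So $W_S$ is the plane, a line, or $\{0\}$ according as $S$ omits no
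phase, one phase, or more. Hence
\[
 \kappa(a)=\begin{cases}
 \max\{|a_2|\beta_2,\ |\lambda_1|^2\beta_1\}&\text{if }d=1,\\[2pt]
 \max\{|a_2|\beta_2,\ |a_2|\beta_1^{1-1/d}\}&\text{if }d\ge2.
 \end{cases}
\]
Here $d=2$ exactly when $a_1=0$.

As an illustration, let $\calA_2=[-4.05,-3.95]$ and let $\calA_1$ be any closed
subinterval of $[-3,3]$. All eigenvalues are then complex, with $|\lambda_1|^2=|a_2|$. If
$0\notin\calA_1$, then $4.05\beta_2<1$ is necessary and
$4.05\max\{\beta_2,\beta_1^{2/3}\}<1$ is sufficient. If $0\in\calA_1$, the exact condition
is (\ref{R0}). The least numbers of levels $N$ are as follows.
\begin{center}
\begin{tabular}{c|ccc}
 & $0\notin\calA_1$ & $0\in\calA_1$ & necessary in the setting of \cite{OI}\\\hline
 $p=0.05$ & 5 & 10 & at least 11\\
 $p=0.10$ & 7 & impossible & impossible
\end{tabular}
\end{center}
For $\calA_1=[-1,2]$ and $p=0.1$, seven levels suffice for the center and all vertices of
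the box, but no number of levels suffices for the box itself.

\section{Conclusion}\label{conclusion}
We have determined the data rates and loss probabilities for which a compact family of
autoregressive plants with nonzero last coefficient can be mean square stabilized by
quantizing the current output. The result holds for constant or sufficiently slowly
varying parameters. Besides volume growth, the limitation reflects the phases at which
parts of the state do not appear in the output. The admissible speed $\nu$ comes from a
compactness argument and is not explicit. The exact region for fast variations in a
large box is not determined here.

\end{document}
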